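# Limits of minimax linear decisions with many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two treatments, the minimax linear decision (MiLD) of Zhao, Zeng, Tangen and LeBlanc minimizes the worst-case misallocation rate over target populations with given group means and covariances, and no deterministic nonlinear rule does better. We show how much is lost when this approach is extended to more treatments. Even with a common covariance matrix, there are problems with $m$ covariates and $\exp\{O(\log^2m)\}$ treatments in which every rule that maximizes linear scores has worst-case rate at least $1/2$, while the best rule has rate $O(m^{-1}\log^{10}m)$. This gap is the largest possible up to the logarithmic factor. For $K$ treatments, a common covariance and unrestricted dimension, the nearest-mean rule loses a factor of order $K/\log K$ in the worst case. Up to logarithms, the best Mahalanobis metric loses $K^{1/2}$, and the best linear scores lose between $K^{2/5}$ and $K^{1/2}$. For unrestricted covariances, pairwise MiLD loses exactly $\min(K-1,m+1)$. When $m\ge 2K$, no procedure that follows the winner of pairwise comparisons has a smaller worst-case loss.

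**Keywords and phrases:** Minimax linear decision, individualized treatment rules, multiple treatments, moment problem, lower bounds.

## Contents

1. Introduction
2. Methodology
3. Theoretical results
4. Examples
5. Discussion

Appendix and References

## 1. Introduction

A treatment rule derived from a clinical trial is usually applied to patients who differ from the trial participants. It should tolerate that difference and remain simple enough to communicate. Zhao et al. (2019) meet both requirements with the minimax linear decision (MiLD). Patients are grouped by their optimal treatment, and each group is summarized by a mean and a covariance matrix. A hyperplane is then chosen to protect both groups against all distributions with those moments, using the minimax probability machine of Lanckriet et al. (2003). A different formulation of robustness to covariate shift is given by Mo et al. (2021).

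Many studies involve more than two treatments. Zhao et al. (2019, Section 6) mention pairwise comparisons and leave the best rule for this setting open. Another natural extension gives each treatment a linear score and recommends the highest, as is common in multi-armed treatment learning (Qi et al., 2020).

Several authors have studied classification from moments with many classes. Kitahara et al. (2007) extend the minimax probability machine to this case, and Vandenberghe et al. (2007) compute sharp Chebyshev bounds for given regions. Frigyik and Gupta (2012) bound the worst-case Bayes error, while Magesh et al. (2024) approximate minimax tests by discretization. It is also known that some convex partitions do not arise from linear scores (Aurenhammer, 1987), and that linear scores are less expressive than collections of pairwise hyperplanes (Daniely et al., 2012). These results do not say how much of the moment-based guarantee a simple rule gives up. The question is least obvious under a common covariance matrix. There, linear scores are Bayes optimal for Gaussian groups, and the nearest-mean rule solves every two-treatment MiLD problem at once.

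In this paper, we show that linear scores can nevertheless lose almost the full factor of the dimension, however their coefficients are chosen. We also bound the loss in terms of the number of treatments, and determine the exact loss from pairwise comparisons. To our knowledge, these bounds are new. They hold with known moments, so they cannot be removed by enlarging the trial.

Section 2 sets out the criterion and the classes of rules. Section 3 states the results, and Section 4 describes the main constructions. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Background and the worst-case criterion

Let $X\in\mathbb R^m$ denote the covariates. Group $j$ consists of the patients whose optimal treatment is $j$, possibly reweighted by a reward as in Zhao et al. (2019). A *problem* specifies at least two treatments, with a mean $\mu_j$ and a positive definite covariance matrix $\Sigma_j$ for each group. A *rule* is a deterministic Borel map $d$ from covariates to treatments. Define

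$$
R(d)=\max_j\ \sup_{X\sim(\mu_j,\Sigma_j)}P\{d(X)\ne j\},\qquad R^*=\inf_dR(d),
$$

where the supremum is over all distributions with the stated moments. Thus $1-R(d)$ is the guarantee $\alpha$ that MiLD maximizes. We write $|x|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. The letter $C$ denotes a universal constant whose value may change.

For two groups with distinct means, let $\kappa_{jk}$ be the common radius at which the ellipsoids $\{|x-\mu_j|_{\Sigma_j^{-1}}\le\kappa\}$ and $\{|x-\mu_k|_{\Sigma_k^{-1}}\le\kappa\}$ touch. The MiLD boundary is their common tangent hyperplane. Its risk is $1/(1+\kappa_{jk}^2)$, the smallest among linear rules (Lanckriet et al., 2003).

**Remark 1.** Zhao et al. (2019) also let the target mean move by Mahalanobis distance $\nu$, and the covariance by Frobenius distance $\rho_j$. For every rule, this multiplies the risk by a factor between $1$ and $(1+\nu)^2\max_j\{1+\rho_j/\lambda_{\min}(\Sigma_j)\}$. Our bounds on orders of magnitude therefore persist when $\nu\le1$ and $\rho_j\le\lambda_{\min}(\Sigma_j)$. The exact constants refer to $\nu=\rho_j=0$.

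### 2.2. The best attainable rule

Our benchmark is a consequence of classical moment duality (Isii, 1962).

**Proposition 1.** *With $K$ treatments, $R^*$ is attained by a rule that depends only on the signs of $\binom K2$ affine functions.*

In particular, MiLD attains $R^*$ when $K=2$. For larger $K$, the functions in Proposition 1 are chosen jointly from the moments of all groups.

### 2.3. Extensions of MiLD to several treatments

A *linear score rule* has the form

$$
d(x)=\arg\max_j\ell_j(x),\qquad \ell_j(x)=w_j^\top x+b_j,
$$

with ties going to the smallest index. Its coefficients may depend on the entire problem. A *metric rule* is the special case $d_H(x)=\arg\min_j|x-\mu_j|_H$, with $H$ positive definite. If all groups have covariance $\Sigma$, the choice $H=\Sigma^{-1}$ gives the *nearest-mean rule* $d_0$.

A *procedure* assigns a rule to every problem in $\mathbb R^m$ whose treatments form a subset of $\{1,\dots,K\}$. Its *loss factor* is the supremum of $R(d)/R^*$ over these problems. We say that $j$ *beats* $k$ at $x$ if the procedure, applied to groups $j$ and $k$ alone, recommends $j$ at $x$.

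The procedure is *pairwise* if it recommends $j$ wherever $j$ beats every other treatment. The comparisons may be nonlinear, and the recommendation is unrestricted where there is no overall winner. *Pairwise MiLD* means any pairwise procedure whose comparisons are MiLD. Under a common covariance, $d_0$ is of this form.

## 3. Theoretical results

Theorems 1 and 2 concern the following setting.

**Assumption 1.** All groups have the same covariance matrix.

**Theorem 1.** *The following statements hold for problems satisfying Assumption 1.*

*(a) For every sufficiently large $K$, there is a problem with at most $K$ treatments, in a dimension depending on $K$, such that every linear score rule has $R(d)\ge1/2$, whereas*

$$R^*\le CK^{-2/5}\log^3K.$$

*(b) For every sufficiently large $m$, there is a problem in $\mathbb R^m$ with at most $\exp(C\log^2m)$ treatments such that every linear score rule has $R(d)\ge1/2$, whereas*

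$$R^*\le Cm^{-1}\log^{10}m.$$

*Conversely, $R(d_0)\le(m+1)R^*$ in every problem in $\mathbb R^m$.*

By part (b), optimizing all the coefficients improves the worst-case dependence on dimension by at most a power of $\log m$. In terms of the number of treatments, optimization does give a polynomial improvement.

**Theorem 2.** *Consider problems satisfying Assumption 1, with at most $K$ treatments and arbitrary dimension.*

*(a) Always $R(d_0)\le C(K/\log K)R^*$. For all large $K$, some problem has $R(d_0)\ge1/2$ and $R^*\le C(\log K)/K$.*

*(b) There is always a metric rule with $R(d_H)\le24\sqrt{K\log K}\,R^*$. For all large $K$, some problem has $R(d_H)\ge1/2$ for every positive definite $H$, and $R^*\le C\sqrt{(\log K)/K}$.*

The exponent of $K$ is therefore $1$ for the nearest-mean rule and $1/2$ for the best metric. For general linear scores we prove only that it lies between $2/5$ and $1/2$.

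Without Assumption 1, the number $\binom K2$ in Proposition 1 cannot be reduced, even if a large loss is accepted.

**Theorem 3.** *Let $K\ge3$, $m=\binom K2$ and $\delta>0$. There is a problem with $K$ treatments in $\mathbb R^m$ such that $R^*\le\delta$, while every rule depending on fewer than $\binom K2$ linear combinations of the covariates has $R(d)\ge1-\delta$.*

A linear score rule uses at most $K-1$ linear combinations, so it can fail completely with three treatments. Pairwise MiLD is safer, and its loss can be found exactly.

**Theorem 4.** *Let $K\ge2$, and allow arbitrary positive definite covariances.*

*(a) Pairwise MiLD has loss factor exactly $\min(K-1,m+1)$.*

*(b) If $m\ge2K$, every pairwise procedure has loss factor at least $K-1$.*

When $m\ge2K$, MiLD is thus an optimal building block for pairwise procedures. Kernel comparisons, or comparisons that favor particular treatments, cannot improve its loss factor.

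## 4. Examples

We specify the means used for Theorem 1 here. Their covariance will be $\eta I$, with $\eta$ chosen in the proofs. In both constructions, $N=2^h$, the *base space* is $\mathbb R^h$, and every vertex of $\{0,1\}^h$ is a group mean. All additional subspaces are orthogonal to the base space and to each other.

We use a standard packing fact. For $s\ge2$ and some $r=O(\log s)$, the space $\mathbb R^r$ contains $s$ orthonormal bases whose vectors are at mutual distance at least $1$. This follows by drawing the bases independently and taking a union bound, since independent uniform unit vectors satisfy $P(y^\top y'>1/2)\le e^{-r/8}$.

### 4.1. A cube with loops

Let $n=\lfloor(N/h^3)^{1/4}/30\rfloor$. Orient each edge $\epsilon=(u,u')$ of the cube, and give it its own plane $V_\epsilon$. Let $y_0,\dots,y_{4n}$ be the successive lattice points on the boundary of the square $[0,n]^2\subset V_\epsilon$, with $y_0=y_{4n}=0$. Place group means at

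$$
u+\frac{i}{4n}(u'-u)+y_i,\qquad i=0,\dots,4n.
$$

Each group can be recognized from the base space and the planes of nearby edges. Consecutive means are close in the base space, so linear scores need the planes as well. However, a coefficient on a plane affects comparisons with every group, including distant ones. Some group is then exposed to errors in many orthogonal directions.

### 4.2. A cube with trees

Take subspaces $V_{p,a}$ of dimension $r=O(h)$, for $0\le p\le h$ and $1\le a\le N$. Each group $j$ has a depth $p$ and a label $a$, and we write $V_j=V_{p,a}$. The vertices of the cube have depth $0$ and distinct labels.

A group $j$ of depth $p<h$ has one child for each triple $(e,i,a')$, where $e$ is a signed coordinate vector of the base space, $0\le i\le68$ and $1\le a'\le N$. The child has depth $p+1$, label $a'$ and mean

$$
\mu_j+i\,17^{-(p+1)}e+y_{e,i,a'}.
$$

Here the $y_{e,i,a'}$ are unit vectors in $V_j$ at mutual distance at least $1$, supplied by the packing fact.

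The proof follows one branch, along which the distance from a mean to a decision boundary is forced to shrink geometrically. Recursive amplification of this kind is familiar from metric embedding lower bounds (Newman and Rabinovich, 2003).

### 4.3. A simplex

Let $2\le n\le m+1$, and let $u_1,\dots,u_n$ be unit vectors forming a regular simplex centered at zero. Fix $0<\kappa<\sqrt{n-1}$ and a large $L$. A central group has moments $(0,I)$. For $k\le n$, group $k$ has

$$
\mu_k=\kappa(1+L)u_k,\qquad\Sigma_k=I+(L^2-1)u_ku_k^\top.
$$

We show that pairwise MiLD has guarantee $\alpha=0$, while guarantees arbitrarily close to $1-1/n$ are attainable for suitable $\kappa$ and $L$. With five treatments and three covariates, these values are $0$ and $3/4$.

## 5. Discussion

With two treatments, linearity costs nothing under the moment criterion. With more treatments, Proposition 1 retains optimality by using one hyperplane for each pair and choosing them jointly. Our results show that both features matter. Deriving the hyperplanes from scores can lose almost a factor $m$ even under a common covariance, and choosing them separately can lose a factor $K-1$ under unequal covariances.

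These are worst-case statements about deterministic rules. The constructions for Theorems 1 and 2 use many treatments, and their constants and logarithms have not been optimized. Theorems 3 and 4 already apply to three treatments. Tail assumptions on the target population could reduce all of these losses. The main question left open is the exact exponent of $K$ for linear scores under Assumption 1.

## Appendix A: Appendix

**Lemma 1.** *Let $\Sigma$ be positive definite. For a Borel set $S$, let $e(S)=\sup_{X\sim(\mu,\Sigma)}P(X\in S)$.*

*(a) Some polynomial $q\ge1_S$ of degree at most two satisfies $Eq(X)=e(S)$.*

*(b) The supremum is unchanged if any covariance $\Sigma'\preceq\Sigma$ is allowed.*

*(c) Suppose finitely many points $\mu+y_i$ lie in $S$, and $\sum_ia_iy_iy_i^\top\preceq\Sigma$ with $a_i>0$. Then $e(S)\ge a/(1+a)$, where $a=\sum_ia_i$.*

*Proof.* Part (a) is the duality of Isii (1962). The supremum is a finite concave function of the first and second raw moments, and our moment vector is interior to its domain. A supporting affine function there has the form $Eq(X)$. Evaluating it at point masses gives $q\ge1_S$.

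For (b), mix the given law, with weight $1-\delta$, with a law of mean $\mu$ and covariance $\{\Sigma-(1-\delta)\Sigma'\}/\delta$. Then let $\delta\to0$.

For (c), put mass $a_i/(1+a)$ at $\mu+y_i$ and mass $1/(1+a)$ at $\mu-\bar y$, where $\bar y=\sum_ia_iy_i$. The mean is $\mu$. Cauchy–Schwarz gives $\bar y\bar y^\top\preceq a\Sigma$, so (b) applies. ∎

**Proof of Proposition 1.** We may assume $R^*<1$. Consider the tuples of nonnegative quadratics $(q_j)$ with $E_jq_j\le1$ and with $\max(q_j,q_k)\ge1$ everywhere for $j\ne k$. They form a compact set, because each $\Sigma_j$ is positive definite.

By Lemma 1(a), every rule $d$ yields such a tuple with $\max_jE_jq_j=R(d)$. Hence some tuple has $\max_jE_jq_j\le R^*$. Its sets $\{q_j<1\}$ are nonempty, open, convex and disjoint. Separate each pair by a hyperplane. Recommend $j$ at points strictly on its side of all its hyperplanes, and a fixed treatment elsewhere. Group $j$ is misallocated only where $q_j\ge1$, so the risk is at most $R^*$. ∎

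**Proof of Remark 1.** Let an affine function $f$ have variances $\sigma^2$ and $\tilde\sigma^2$ under the original and perturbed moments. Then

$$
\tilde Ef^2\le(|f(\mu_j)|+\nu\tilde\sigma)^2+\tilde\sigma^2\le(1+\nu)^2\{f(\mu_j)^2+\tilde\sigma^2\},
$$

and $\tilde\sigma^2\le\{1+\rho_j/\lambda_{\min}(\Sigma_j)\}\sigma^2$. Apply this to the quadratic in Lemma 1(a), which is a sum of squares of affine functions. ∎

**Reduction to ellipsoids.** Define the *cost* $c(d)$ as the infimum of $\max_j\operatorname{tr}Q_j$ over positive semidefinite matrices satisfying

$$
\{x:|x-\mu_j|_{Q_j}<1\}\subseteq\{d=j\}\quad\text{for all }j.\tag{1}
$$

The cost is infinite if no such matrices exist. Put $c^*=\inf_dc(d)$.

**Lemma 2.** *Suppose all covariances equal $\eta I$.*

*(a) We have $R(d)\le\eta c(d)$. If $R(d)<1$, then (1) holds for matrices with $\eta\operatorname{tr}Q_j\le R(d)/\{1-R(d)\}$.*

*(b) Suppose there are subspaces $W_j$ such that, for all $j\ne k$, the projection of $\mu_j-\mu_k$ onto $W_j\cap W_k$ has length at least $\delta$. Then $c^*\le4\delta^{-2}\max_j\dim W_j$.*

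*Proof.* The first claim in (a) is Markov's inequality. For the second, take $q$ from Lemma 1(a) with $S=\{d\ne j\}$, and write $e=Eq$. Let $A$ be the matrix of its quadratic part, and let $b=\sqrt{q(\mu_j)}$. Then $e=b^2+\eta\operatorname{tr}A$.

Since $\sqrt q$ is the norm of an affine map, $\sqrt{q(\mu_j+y)}\le b+|y|_A$. Thus $Q_j=A/(1-b)^2$ satisfies (1), and

$$
\eta\operatorname{tr}Q_j=\frac{e-b^2}{(1-b)^2}\le\frac e{1-e}.
$$

The last inequality is equivalent to $(e-b)^2\ge0$.

For (b), let $Q_j$ be $4\delta^{-2}$ times the projection onto $W_j$. The ellipsoids in (1) are then disjoint by the triangle inequality. ∎

We use the following consequence repeatedly. If every rule in a family has cost at least $B$, then the choice $\eta=1/B$ gives

$$
R(d)\ge1/2\ \text{ throughout the family},\qquad R^*\le c^*/B.\tag{2}
$$

**Inequalities for linear scores.** Suppose a linear score rule has $c(d)<B$, and put $D_{jk}=\ell_j(\mu_j)-\ell_k(\mu_j)\ge0$. Direct substitution gives

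$$
D_{jk}+D_{kj}=(w_k-w_j)^\top(\mu_k-\mu_j),\tag{3}
$$

$$
D_{jk}=D_{jl}+D_{lk}+(w_k-w_l)^\top(\mu_l-\mu_j).\tag{4}
$$

The vectors $w_j$ are distinct, since otherwise some treatment would never be recommended. Choose matrices in (1) with traces below $B$. We have $(w_k-w_j)^\top y\le D_{jk}$ whenever $|y|_{Q_j}\le1$. Therefore

$$
|w_k-w_j|\le\sqrt B\,D_{jk}.\tag{5}
$$

Call a subspace with projection $P$ *$L$-flat for $j$* if

$$
|P(w_k-w_j)|\le D_{jk}/L\quad\text{for every }k.\tag{6}
$$

This holds whenever $\operatorname{tr}(PQ_j)\le L^{-2}$. Hence, in any family of mutually orthogonal subspaces, fewer than $BL^2$ fail to be $L$-flat for $j$.

The next lemma allows the coefficients to have very different magnitudes in different parts of the cube. Its proof uses the canonical path method (Jerrum and Sinclair, 1989).

**Lemma 3.** *Let $\rho$ be any metric on $\{0,1\}^h$, and let $N=2^h$. There are a vertex $o$ and at least $N/32$ edges whose endpoints can be named $u,u'$ so that $\rho(o,u)\le8h\rho(u,u')$.*

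*Proof.* Let $t>0$ be the smallest radius of a closed ball containing more than half the vertices, and let $o$ be its center. Every open ball of radius $t$ contains at most half the vertices. Put

$$
g(u)=\{2t-\rho(o,u)\}_+,\qquad\rho'(u,v)=\min\{\rho(u,v),\,g(u)+g(v)\}.
$$

Since $g$ is nonnegative and 1-Lipschitz, $\rho'$ satisfies the triangle inequality. Also, $\rho'(u,v)\ge t$ whenever $\rho(o,u)\le t\le\rho(u,v)$. The sum of $\rho'$ over ordered pairs is therefore at least $N^2t/4$.

Join each ordered pair by changing its differing coordinates from left to right. Every edge is used $N$ times, so the sum of $\rho'$ over edges is at least $Nt/4$. There are $hN/2$ edges, and those with $\rho'<t/(4h)$ contribute at most $Nt/8$. As $\rho'\le4t$, at least $N/32$ edges have $\rho'\ge t/(4h)$. Each has an endpoint $u$ with $g(u)>0$, and then $\rho(o,u)<2t\le8h\rho(u,u')$. ∎

**Proof of Theorem 1(a).** Use the means of Section 4.1. The base component of each mean is a vertex or lies inside an edge. Call that vertex or closed edge its *carrier*. Let $W_j$ be the sum of the base space and the planes of all edges meeting the carrier of $j$, so that $\dim W_j\le5h$.

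If two carriers are disjoint, the means differ by $1$ in some base coordinate. If the carriers of two distinct groups meet, one is an edge $\epsilon$. Then $V_\epsilon$ belongs to both subspaces, and the two means project to distinct lattice points in it. Lemma 2(b) gives $c^*\le20h$.

Suppose a linear score rule has cost below $B=n^2$. Set $L=144h^{3/2}n$, so that $BL^2\le N/32$. Apply Lemma 3 with $\rho(u,v)=|w_u-w_v|$. One of the resulting edges has a plane that is $L$-flat for $o$. Let $P$ project onto this plane, number the groups on the edge $0,\dots,4n$, and put

$$
\Lambda=\sum_{i<4n}|w_{i+1}-w_i|>0.
$$

Lemma 3 implies $|w_i-w_o|\le9h\Lambda$ for every $i$. By (6) and (3),

$$
L|P(w_i-w_o)|\le D_{oi}\le9h^{3/2}\Lambda+2n|P(w_i-w_o)|.
$$

Since $L\ge4n$, this gives $|P(w_i-w_o)|\le\Lambda/(8n)$. Now (3) and (5) yield

$$
\frac{2\Lambda}n\le\sum_{i<4n}(w_{i+1}-w_i)^\top(\mu_{i+1}-\mu_i)\le\frac\Lambda{4n}+\frac\Lambda n.
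$$

In the last step, the base components telescope along the edge, and the planar components telescope along each of the four sides of the square. This is a contradiction, so every linear score rule has cost at least $n^2$.

There are at most $2hNn$ groups. Choose the largest $h$ with $2hNn\le K$. Then $K\asymp h^{1/4}N^{5/4}$, and (2) gives

$$R^*\le20h/n^2\le Ch^{13/5}K^{-2/5}.$$

Since $h\le C\log K$, the result follows. ∎

**Proof of Theorem 1(b).** Use the means of Section 4.2.

*Step 1: a rule of small cost.* Let $W_j$ be the sum of the base space, the spaces of $j$ and its ancestors, and the spaces of all vertices within Hamming distance two of its root. Its dimension is $O(h^3)$. Consider two distinct groups.

- If they have the same root, their components in the space of their last common ancestor are at distance at least $1$. This includes the case where one group is that ancestor.
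- If their roots are at Hamming distance one or two, either both groups are roots, or one has a unit component in its root's space while the other has none there.
- If their roots are at Hamming distance at least three, the roots differ in a coordinate that is not used by the first step of either branch. Later steps move each mean by at most $4\sum_{p\ge1}17^{-p}=1/4$ in that coordinate.

Lemma 2(b), with $\delta=1/2$, gives $c^*\le Ch^3$.

*Step 2: starting the induction.* Set

$$
\varepsilon=10^{-5},\qquad L=10^{10}h^2,\qquad B=N/(32hL^2),
$$

and suppose a linear score rule has cost below $B$. Let $s_k$ be the base component of $w_k$. Write $\|\cdot\|$ for the maximum norm and $P_j$ for the projection onto $V_j$.

Call a group $j$ of depth $p$ *pinched* if, with $\tau=17^{-p}$, there is a group $b$ such that

$$
\lambda:=\|s_b-s_j\|>0,\qquad D_{jb}\le2\tau\lambda,\tag{7}
$$

$$
|P_j(w_k-w_j)|\le\varepsilon\{D_{jk}+\tau\|s_k-s_j\|+\tau\lambda\}\quad\text{for every }k.\tag{8}
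$$

By (3) and (5), $\|s_u-s_v\|$ is a metric on the vertices. Lemma 3 gives a vertex $o$ and at least $N/(32h)$ vertices $u$, each having a neighbor $b$ with $\|s_u-s_o\|\le8h\lambda$, where $\lambda=\|s_b-s_u\|$. For one of them, $V_u$ is $L$-flat for $o$.

By (3), $D_{ub}\le\lambda$ and $D_{ou}\le8h^2\lambda$. By (6) and (4), for every $k$,

$$
|P_u(w_k-w_u)|\le\frac{D_{ok}+D_{ou}}L\le\frac{D_{uk}+h\|s_k-s_u\|+16h^2\lambda}L.
$$

Thus $u$ is pinched.

*Step 3: a pinched group of depth below $h$ has a pinched child.* Let $j$ be pinched. Subtract $\ell_j$ from all scores, so that $w_j=0$ and $D_{jk}=-\ell_k(\mu_j)$. Write $P=P_j$ and $\tau'=\tau/17$.

Choose a signed coordinate vector $e$ with $s_b^\top e=\lambda$. Since $BL^2<N$, we can also choose $a'$ such that $V_{p+1,a'}$ is $L$-flat for $j$. Let $k_0,\dots,k_{68}$ be the children with this $e$ and $a'$, and put

$$
M=\max\{\lambda,\|s_{k_0}\|,\dots,\|s_{k_{68}}\|\}.
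$$

For each of these children, (3) and (8) give $D_{jk}\le4\tau M+\varepsilon(D_{jk}+2\tau M)$. Hence

$$
D_{jk}\le5\tau M,\qquad|Pw_k|\le7\varepsilon\tau M.\tag{9}
$$

Also, $|Pw_b|\le4\varepsilon\tau M$ by (7) and (8). For $k=k_{68}$, the base displacement from $\mu_j$ is $4\tau e$, so

$$
2\tau\lambda-4\varepsilon\tau M\le\ell_b(\mu_k)\le\ell_k(\mu_k)\le4\tau\|s_k\|+7\varepsilon\tau M.
$$

It follows that $\lambda\le2\|s_{k_{68}}\|+6\varepsilon M$.

Let $\lambda'$ be the largest norm of an increment of $s$ along the chain $j,k_0,\dots,k_{68}$. Denote the earlier and later endpoints of that increment by $b'$ and $j'$. Then $j'$ is a child of $j$. All $\|s_{k_i}\|$ are at most $69\lambda'$, so $M\le138\lambda'+6\varepsilon M$. Thus $M\le140\lambda'$, and in particular $\lambda'>0$. By (3) and (9),

$$
D_{j'b'}\le\tau'\lambda'+28\varepsilon\tau M\le(1+66640\varepsilon)\tau'\lambda'\le2\tau'\lambda'.
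$$

This proves (7) for $j'$.

Now let $k$ be any group, and write $\Delta=\|s_k-s_{j'}\|$. Equations (4), (8) and (9) give

$$
D_{jk}\le5\tau M+D_{j'k}+4\tau\Delta+7\varepsilon\tau M+\varepsilon(D_{jk}+\tau\Delta+2\tau M).
$$

Therefore $D_{jk}\le2D_{j'k}+5\tau\Delta+6\tau M$. Since $V_{j'}$ is $L$-flat for $j$,

$$
|P_{j'}(w_k-w_{j'})|\le\frac{D_{jk}+D_{jj'}}L\le\frac{2D_{j'k}+85\tau'\Delta+26180\tau'\lambda'}L.
$$

As $L\ge26180/\varepsilon$, this proves (8) for $j'$.

*Step 4: conclusion.* By induction, some group of depth $h$ is pinched. For this group, (5) and (7) give $1\le2\cdot17^{-h}\sqrt B$, which is impossible because $B\le2^h$. Every linear score rule therefore has cost at least $B$. By (2), it has risk at least $1/2$, while $R^*\le Ch^8/N$.

The construction uses $O(h^2N)$ dimensions and $\exp\{O(h^2)\}$ groups. Unused coordinates do not affect the proof. Taking the largest $h$ for which it fits in $\mathbb R^m$ gives the stated bounds. The converse follows from the upper bound in Theorem 4(a), proved below. ∎

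**Proof of Theorem 2.** *Upper bounds.* These are immediate if $R^*>1/2$. Otherwise, put $T=2R^*$. Apply Lemma 2(a) to an optimal rule and change coordinates linearly. We may then assume that the covariance is $TI$, and that there are disjoint ellipsoids

$$
E_k=\{x:|x-\mu_k|_{Q_k}<1\},\qquad\operatorname{tr}Q_k\le1.
$$

Fix a group $j$, and write $\xi=X-\mu_j$ and $v_k=\mu_k-\mu_j$. Each $E_k$ contains the open unit ball about $\mu_k$, so $|v_k|\ge2$ for $k\ne j$.

For (a), we use the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). If $Z\sim N(0,I/2)$, symmetry and Markov's inequality give

$$
P(\mu_j+Z\in E_k)\ge e^{-|v_k|^2}P(|Z|_{Q_k}<1)\ge\tfrac12e^{-|v_k|^2}.
$$

The events are disjoint, so $\sum_{k\ne j}e^{-|v_k|^2}\le1$. The $i$th smallest $|v_k|^2$, over $k\ne j$, is thus at least $\max(4,\log i)$. Misallocation by $d_0$ requires $\xi^\top v_k\ge|v_k|^2/2$ for some $k\ne j$. Its probability is at most

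$$\sum_{i<K}\frac{4T}{\max(4,\log i)}\le \frac{CTK}{\log K}.$$

For (b), put $G=\sum_kQ_k$ and $H=G+\tau I$, where $\tau=\sqrt{K/\log K}$. For $k\ne l$, the point $\mu_k+v_l=\mu_l+v_k$ cannot belong to both $E_k$ and $E_l$. Hence

$$
|v_l|_{Q_k}^2+|v_k|_{Q_l}^2\ge1.
$$

Let $g_i$ be the $i$th smallest $|v_k|_G^2$ over $k\ne j$. Sum the last inequality over all pairs among $j$ and the corresponding first $i$ groups. This gives $\binom{i+1}2\le ig_i$, so $g_i\ge(i+1)/2$.

Misallocation by $d_H$ requires, for some $v=v_k$ with $k\ne j$, either $\xi^\top Gv\ge|v|_H^2/4$ or $\tau\xi^\top v\ge|v|_H^2/4$. The first alternative implies $|\xi|_G\ge\sqrt\tau/2$. This single event has probability at most $4TK/\tau$.

Since $|v|_H^2\ge2\sqrt\tau\,|v|\,|v|_G$, the second alternative has probability at most $4T\tau/|v|_G^2$ for each $v$. Altogether,

$$
R(d_H)\le4TK/\tau+8T\tau\log K=24\sqrt{K\log K}\,R^*.
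$$

*Lower bound in (a).* Choose unit vectors $u_1,\dots,u_K\in\mathbb R^r$ at mutual distance at least $1$, with $r=O(\log K)$. Set $\mu_j=(u_j,e_j)\in\mathbb R^r\oplus\mathbb R^K$. Lemma 2(b) gives $c^*\le4r$.

For $k\ne j$, the point $\mu_j+(0,4e_k)$ has squared distance $16$ from $\mu_j$ and at most $14$ from $\mu_k$. Any $Q_j$ satisfying (1) for $d_0$ therefore has $K-1$ diagonal entries of at least $1/16$. Apply (2).

*Lower bound in (b).* Take orthogonal spaces $\mathbb Re_0,V_1,\dots,V_s$, with $|e_0|=1$ and $\dim V_i=r=O(\log s)$. In $V_i$, choose orthonormal bases $\{u_{ika}:a\le r\}$, one for each $k\ne i$, as in the packing fact. The means are

$$
ie_0\quad\text{and}\quad ie_0+u_{kia}-u_{ika}\qquad(1\le i,k\le s,\ k\ne i,\ a\le r).
$$

Use $\mathbb Re_0\oplus V_i$ in Lemma 2(b) for the means with first coordinate $i$. This gives $c^*\le4(r+1)$.

Fix $H$. By counting, some $i$ has at least $(s-1)r/2$ pairs $(k,a)$ with $|u_{ika}|_H\le|u_{kia}|_H$. For such a pair, put $y=u_{kia}$ and $v=y-u_{ika}$. Then $2y^\top Hv\ge|v|_H^2>0$. It follows that $ie_0+2y$ is strictly closer to $ie_0+v$ than to $ie_0$ in the metric $H$.

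These vectors $y$ are orthonormal, so $c(d_H)\ge(s-1)r/8$. There are at most $s^2r$ groups. Taking $s$ of order $\sqrt{K/\log K}$ and applying (2) completes the proof. ∎

**Proof of Theorem 3.** Index the coordinates by pairs $j<k$. In coordinate $(j,k)$, groups $j$ and $k$ have means $1$ and $-1$, respectively, and variance $\eta$. All other groups have mean zero and variance $L$ there. All covariances are diagonal. Comparing $j$ with $k$ by the sign of coordinate $(j,k)$ shows that $R^*\le(K-1)\eta$.

A rule using fewer than $m$ linear combinations is invariant along some unit vector $v$. Choose a coordinate with $|v_{jk}|\ge m^{-1/2}$, and put

$$
y=\mu_j-\mu_k-2v/v_{jk}.
$$

Then $y_{jk}=0$ and $|y|\le4\sqrt m$. Split its coordinates to write $y=y''-y'$, where $y'$ uses only pairs not containing $j$, $y''$ uses only pairs not containing $k$, and $|y'|,|y''|\le|y|$.

The points $\mu_j+y'$ and $\mu_k+y''$ differ by a multiple of $v$, so they receive the same treatment. Hence the first is misallocated for group $j$, or the second for group $k$. Lemma 1(c), with $a=L/(16m)$, gives $R(d)\ge L/(L+16m)$. Take $\eta$ small and $L$ large. ∎

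**Proof of Theorem 4(a).** If two means coincide, every rule has risk $1$ by Lemma 1(b). Otherwise, let $\kappa=\min\kappa_{jk}$. Removing groups cannot increase $R^*$, so Proposition 1 gives $R^*\ge1/(1+\kappa^2)$.

Under pairwise MiLD, group $j$ is misallocated only if it loses a comparison. This has probability at most $(K-1)/(1+\kappa^2)$. It also requires $|X-\mu_j|_{\Sigma_j^{-1}}\ge\kappa$, which has probability at most

$$\min(1,m/\kappa^2)\le(m+1)/(1+\kappa^2).$$

This proves the upper bound, and settles $K=2$.

For $K\ge3$, use Section 4.3 with $n=\min(K-1,m+1)$. The MiLD boundary between the central group and group $k$ is $u_k^\top x=\kappa$. By symmetry, the boundary between $k$ and $l$ is $(u_k-u_l)^\top x=0$. Thus $k$ wins all its comparisons at $\sqrt{n-1}\,u_k$. The uniform law on these $n$ points has mean zero and covariance at most $I$. By Lemma 1(b), pairwise MiLD has risk $1$.

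For comparison, recommend the central treatment on $|x|\le\sqrt L$, and maximize $u_k^\top x$ elsewhere. The central group has error at most $m/L$. Group $k$ is allocated correctly if $u_k^\top X>\sqrt L$ and the component of $X$ orthogonal to $u_k$ has length below $\sqrt L$. For large $L$, the inequalities of Cantelli and Markov bound its error by

$$
\frac{L^2}{L^2+\{\kappa(1+L)-\sqrt L\}^2}+\frac mL.
$$

Letting $L\to\infty$ and then $\kappa\uparrow\sqrt{n-1}$ gives the limit $1/n$. ∎

**Proof of Theorem 4(b).** The final counting step adapts the argument for stars in scheduling mechanisms given by Christodoulou et al. (2023, Section 4). We first construct moment problems to which it applies.

Assume $K\ge3$, and suppose a pairwise procedure has finite loss factor $\Gamma$. Choose vectors $u_{jk}\in\mathbb R^m$, for ordered pairs $j\ne k$, such that any $2K$ are linearly independent. Put

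$$
\Sigma_j=\sum_{k\ne j}u_{jk}u_{jk}^\top+\eta I,\qquad F_j=\mu_j+\operatorname{span}\{u_{jk}:k\ne j\}.
$$

Fix an integer $N$. Let $\theta=N^{-2}$ and $t_p=(p\theta)^{-1/2}$ for $1\le p\le N$. A *star* has a center $j$ with mean $\mu$, a level $q\in\{1,\dots,N\}$, and some leaves $k\ne j$ with indices $p_k\in\{1,\dots,N\}$. The leaf means are defined by

$$
z_k=\mu+t_{p_k}u_{jk},\qquad\mu_k=z_k-t_qu_{kj}.
$$

*The optimal risk of a star.* By linear independence, the affine spaces $F_k$ of distinct leaves are disjoint, and hence at positive distance. Each group lies within $\eta^{1/4}$ of its affine space with probability at least $1-m\sqrt\eta$. A problem consisting of two leaves therefore has $R^*\to0$ as $\eta\to0$.

In the full star, recommend $j$ within distance $\eta^{1/4}$ of $F_j$. Elsewhere, recommend the leaf with the nearest affine space. Choose a linear functional $f_k$ equal to $1$ on $u_{kj}$ and zero on the other $u_{kl}$ and on all $u_{jl}$. Then $f_k(x-\mu_k)=t_q$ on $F_j$, while $f_k(X-\mu_k)$ has mean zero and variance $1+o(1)$ in group $k$. Chebyshev's inequality gives $R^*\le q\theta+o(1)$.

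There are finitely many stars up to translation. We can thus fix $\eta$ so that every star has $R^*\le(q+1)\theta$, and every two-leaf problem has $\Gamma R^*<\theta/(1+\theta)$. By Lemma 1(c), losing the point $z_k$ costs group $k$ at least $\theta/(1+\theta)$. Consequently, $k$ beats every other leaf at $z_k$.

*Counting the comparisons lost by the center.* Let $Y_{jk}(\mu,p,q)$ indicate that $k$ beats $j$ at $z_k$ in the star with the single leaf $k$ and $p_k=p$. Exchanging center and leaf describes the same problem and the same point. Hence

$$
Y_{jk}(\mu,p,q)+Y_{kj}(\mu+t_pu_{jk}-t_qu_{kj},q,p)=1.\tag{10}
$$

Fix $j,\mu,q$. For each $k\ne j$, take the largest $p_k$ with $Y_{jk}(\mu,p_k,q)=1$, and omit the leaf if there is none. In the resulting star, each leaf $k$ wins all its comparisons at $z_k$. The center is therefore misallocated at all these points.

Put $a=\theta\sum_kp_k$, so that $a\le K/N$. Lemma 1(c) gives $a/(1+a)\le\Gamma(q+1)\theta$. It follows that

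$$
\sum_{k\ne j}\sum_{p=1}^NY_{jk}(\mu,p,q)\le\sum_kp_k\le\Gamma(1+K/N)(q+1).\tag{11}
$$

This is trivially true as well when every leaf is omitted.

Sum (11) over $j$ and $q$. Then apply, in the variable $\mu$, a translation-invariant mean on the bounded functions on $\mathbb R^m$. Such a positive, normalized linear functional exists because abelian groups are amenable. By (10), the left side becomes $\binom K2N^2$. Thus

$$
\binom K2N^2\le\Gamma K(1+K/N)\frac{N(N+3)}2.
$$

Letting $N\to\infty$ gives $\Gamma\ge K-1$. ∎
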